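# A Pigeonhole Proof of the Universality of the Local Marginal Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

*Průša and Werner proved that any polytope can be represented in linear time by a face of a local marginal polytope with 3 labels, so that the LP relaxation of MAP inference is as hard as general linear programming. We give a simpler proof. It uses a single gadget, and it obtains the scale of the representation from the pigeonhole principle, with no determinants and no theory of vertices. The face it produces is affinely isomorphic to the input polytope.*

## 1. Introduction

The pairwise *min-sum problem*, or MAP inference in a graphical model, asks for values of discrete variables that minimize a sum of unary and pairwise costs. Its standard LP relaxation [9] optimizes over the *local marginal polytope* [11]. Průša and Werner [5] showed that this relaxation is universal in the following sense.

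**Theorem 1.** *From the description of a polytope $P$ one can compute in linear time a local marginal polytope with 3 labels, a face $F$ of it, and a number $M$ such that erasing some coordinates of $F$ and multiplying the rest by $M$ gives $P$.*

**Theorem 2.** *Linear programming reduces in linear time to minimizing a linear function, with infinite weights allowed, over a local marginal polytope with 3 labels.*

We prove both theorems from first principles, with the input format and the notion of reduction used in [5].

A proof of Theorem 1 has to express linear equations by marginalization constraints. It also has to shrink $P$ until all coordinates and all intermediate results fit into $[0,1]$. In [5], the first task is done with five gadgets. The second rests on basic solutions, Cramer's rule, Hadamard's inequality and a further estimate for the intermediate results.

Here each task takes one observation, once the input has been written with equations of the form $u+v=w$. First, such an equation cuts a triangle out of the unit cube, and the three corners of the triangle can serve as the three labels. Second, if a solution has a huge coordinate, then a suitable multiple of it rounds to a direction in which $P$ is unbounded. As a result, the scale can be chosen just by counting variables.

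The closest earlier works are [5], its journal version [6], and the later paper [7], which passes through equations in at most three variables to treat other relaxations. From [5] we keep the idea of producing the scale by repeated doubling. Removing large coefficients by binary expansion is standard [4, 1, 2]. Our gadget is an instance of the hidden-variable encoding of constraints [8]. The rounding is Dirichlet's argument for simultaneous approximation, and the fact that it preserves linear relations with small coefficients was exploited by Frank and Tardos [3]. Solutions of such additive systems have been bounded before by linear algebra, for example in [10]. Our contribution is the use of rounding in place of these bounds, and the short proof that results.

## 2. The local marginal polytope

Consider an undirected graph $(V,E)$, whose nodes are called *objects*, and the set of *labels* $K=\{0,1,2\}$. A vector $\boldsymbol\mu$ of *pseudomarginals* has a component $\mu_u(k)$ for each $u\in V$, $k\in K$, and a component $\mu_{uv}(k,\ell)=\mu_{vu}(\ell,k)$ for each $\{u,v\}\in E$ and $k,\ell\in K$. The *local marginal polytope* $\Lambda$ consists of all $\boldsymbol\mu\ge\mathbf 0$ such that

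$$\sum_{\ell\in K}\mu_{uv}(k,\ell)=\mu_u(k),\qquad \sum_{\ell\in K}\mu_u(\ell)=1 \tag{1}$$

for every object $u$, neighbor $v$ of $u$, and label $k$. Thus $\mu_{uv}$ is a $3\times3$ matrix with row sums $\mu_u$ and column sums $\mu_v$.

A vector $\mathbf g$ of *weights* is indexed like $\boldsymbol\mu$ and has components in $\mathbb R\cup\{\infty\}$. The LP relaxation minimizes $\langle\mathbf g,\boldsymbol\mu\rangle$ over $\Lambda$, where $\infty\cdot0=0$. If all weights are 0 or 1, then $\langle\mathbf g,\boldsymbol\mu\rangle\ge0$ on $\Lambda$, so

$$F=\{\,\boldsymbol\mu\in\Lambda\mid\langle\mathbf g,\boldsymbol\mu\rangle=0\,\} \tag{2}$$

is a face of $\Lambda$, possibly empty. It consists of the points at which all pseudomarginals of weight 1 vanish. We describe it by $(V,E,K,\mathbf g)$.

## 3. The input polyhedron

As in [5], the input is

$$P=\{\,\mathbf x\in\mathbb R^n\mid\mathbf A\mathbf x=\mathbf b,\ \mathbf x\ge\mathbf 0\,\} \tag{3}$$

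with $\mathbf A=[a_{ij}]\in\mathbb Z^{m\times n}$, $\mathbf b\in\mathbb Z^m$ and $n\ge1$. It is a *polytope* if it is bounded. Let $L$ be the length of the binary description of $\mathbf A$ and $\mathbf b$. Also as in [5], handling the index of a variable or an object takes unit time.

An *additive system* is a finite set of equations of two kinds:

- *sums* $z_p+z_q=z_r$, with $p,q,r$ distinct;
- *pins* $z_i=0$ or $z_i=1$.

It is *homogeneous* if no variable is pinned to 1.

We use two abbreviations to build such systems. Each occurrence of $o$ denotes a new variable pinned to 0. For distinct variables $u,v$, the expression $u\oplus v$ denotes a new variable, together with the sum that equates it to $u+v$.

To *multiply* a variable $u$ by a positive integer $a$, we apply Horner's rule. Start with $v:=o$. For each binary digit of $a$, beginning with the most significant, pass the name $v$ to a new variable:

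$$v:=\begin{cases}(v\oplus u)\oplus v&\text{if the digit is }1,\\ (v\oplus o)\oplus v&\text{if the digit is }0.\end{cases} \tag{4}$$

The new equations force the last $v$ to equal $au$, and each new variable to equal $a'u$ for some integer $0\le a'\le a$. Each digit costs at most three variables and three equations.

**Lemma 3.** *In time $\mathcal O(L)$ one can construct a homogeneous additive system $S$ in variables $z_0,\dots,z_{N-1}$, where $n<N=\mathcal O(L)$, such that $\mathbf z\mapsto(z_0,\dots,z_n)$ is a bijection from its non-negative solutions to the cone*

$$\{\,(t,\mathbf x)\ge\mathbf 0\mid\mathbf A\mathbf x=t\mathbf b\,\}.$$

*Proof.* Put $(z_0,\dots,z_n)=(t,\mathbf x)$ and $a_{i0}=-b_i$. The $i$-th equation of the cone becomes

$$\sum_{j:\,a_{ij}>0}a_{ij}z_j=\sum_{j:\,a_{ij}<0}|a_{ij}|z_j.$$

Build each term by (4). Add up each side with $\oplus$, starting from $o$, and call the two results $u$ and $v$. Append the sum $u+o=v$.

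The appended sums express $\mathbf A\mathbf x=t\mathbf b$. Every other equation only defines a new variable, as a linear form in $z_0,\dots,z_n$ with non-negative coefficients. This gives the bijection. The work is constant per row, column and binary digit of the input. □

The next lemma is the only estimate we need.

**Lemma 4.** *Let $\mathbf z\ge\mathbf 0$ be a solution of $S$ with $\max_i z_i>4^Nz_0$. Then $S$ has a non-zero solution $\mathbf w\ge\mathbf 0$ such that $w_0=0$, and $w_i=0$ whenever $z_i=0$.*

*Proof.* Scale $\mathbf z$ so that $\max_i z_i=1$. Then $z_0<4^{-N}$. Divide $[0,1)^N$ into $3^N$ half-open cubes of side $\frac13$. By the pigeonhole principle, there are integers $0\le h<h'\le3^N$ such that the fractional parts of $h\mathbf z$ and $h'\mathbf z$ lie in the same cube. Put

$$d=h'-h,\qquad\mathbf w=\lfloor h'\mathbf z\rfloor-\lfloor h\mathbf z\rfloor,$$

so that $|w_i-dz_i|<\frac13$ for all $i$.

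The vector $\mathbf w$ is integral and non-negative. It is non-zero, because $w_i=d$ where $z_i=1$. It vanishes where $\mathbf z$ does, so it satisfies the pins. For each sum $z_p+z_q=z_r$, the integer $w_p+w_q-w_r$ has absolute value less than $3\cdot\frac13$, so it is zero. Finally, $N\ge2$ gives

$$w_0<dz_0+\tfrac13<\left(\tfrac34\right)^N+\tfrac13<1,$$

hence $w_0=0$. □

## 4. Encoding

We now turn an arbitrary additive system into a face, and then deduce Theorem 1.

### 4.1. The elementary construction

Given an additive system, introduce an object $i$ for each variable $z_i$. Set $g_i(\ell)=1$ if $\ell=2$ or if $z_i$ is pinned to a value other than $\ell$. Otherwise set $g_i(\ell)=0$.

For each sum $z_p+z_q=z_r$, introduce an object $s$ with zero unary weights and join it to $p$, $q$ and $r$. Its labels $0,1,2$ stand for the solutions

$$(z_p,z_q,z_r)=(0,0,0),\quad(1,0,1),\quad(0,1,1).$$

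For $i\in\{p,q,r\}$, set $g_{si}(k,\ell)=0$ if solution $k$ has $z_i=\ell$, and $g_{si}(k,\ell)=1$ otherwise. With rows indexed by $k$ and columns by $\ell$, this reads

$$g_{sp}=\begin{bmatrix}0&1&1\\1&0&1\\0&1&1\end{bmatrix},\quad
g_{sq}=\begin{bmatrix}0&1&1\\0&1&1\\1&0&1\end{bmatrix},\quad
g_{sr}=\begin{bmatrix}0&1&1\\1&0&1\\1&0&1\end{bmatrix}.$$

**Lemma 5.** *The formula $z_i=\mu_i(1)$ defines a bijection from the face (2) to the solutions of the system in the unit cube.*

*Proof.* Let $\boldsymbol\mu\in F$. The unary weights force $\mathbf z$ to satisfy the pins, and they force

$$\mu_i=(1-z_i,\ z_i,\ 0). \tag{5a}$$

Each row of $g_{si}$ has exactly one zero, so the row sums of $\mu_{si}$ give

$$\mu_{si}(k,\ell)=\begin{cases}\mu_s(k)&\text{if }g_{si}(k,\ell)=0,\\0&\text{otherwise.}\end{cases} \tag{5b}$$

Summing column $\ell=1$ for $i=p,q,r$ yields $z_p=\mu_s(1)$, $z_q=\mu_s(2)$ and $z_r=\mu_s(1)+\mu_s(2)$. Therefore $z_p+z_q=z_r$ and

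$$\mu_s=(1-z_r,\ z_p,\ z_q). \tag{5c}$$

So $\mathbf z$ is a solution in the unit cube, and it determines $\boldsymbol\mu$.

Conversely, let $\mathbf z$ be a solution in the unit cube and define $\boldsymbol\mu$ by (5). Then $\boldsymbol\mu\ge\mathbf 0$, $\langle\mathbf g,\boldsymbol\mu\rangle=0$, and each $\mu_i$ and $\mu_s$ sums to 1. The matrix $\mu_{si}$ has row sums $\mu_s$. Its columns 1 and 2 sum to $z_i$ and 0, so column 0 sums to $1-z_i$. Thus (1) holds and $\boldsymbol\mu\in F$. □

### 4.2. The algorithm

The polyhedron $P$ is encoded in three steps:

1. Construct the system $S$ of Lemma 3. Put $M=4^N$, where $N$ is its number of variables.
2. Extend $S$ by multiplying $z_0$ by $M$ as in (4) and pinning the result to 1.
3. Apply §4.1 to the extended system, obtaining a face $F$.

Define the scaled coordinate-erasing projection

$$\pi(\boldsymbol\mu)=M\,(\mu_1(1),\dots,\mu_n(1)). \tag{6}$$

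For $\mathbf x\in P$, let $\mathbf z(\mathbf x)$ be the unique non-negative solution of $S$ that begins with $(1,\mathbf x)$.

Step 2 imposes $z_0=1/M$. The variables it adds are then determined and lie in $[0,1]$. The non-negative solutions of $S$ with $z_0=1/M$ are exactly the vectors $\mathbf z(\mathbf x)/M$ with $\mathbf x\in P$. By Lemma 5, $\pi$ therefore maps $F$ bijectively onto

$$P'=\{\,\mathbf x\in P\mid\max_i z_i(\mathbf x)\le M\,\}. \tag{7}$$

Suppose that some $\mathbf x\in P$ is not in $P'$. Apply Lemma 4 to $\mathbf z(\mathbf x)$ and put $\mathbf y=(w_1,\dots,w_n)$. Since $w_0=0$ and $\mathbf w\ne\mathbf 0$, Lemma 3 gives $\mathbf A\mathbf y=\mathbf 0$, $\mathbf y\ge\mathbf 0$ and $\mathbf y\ne\mathbf 0$. Then $P$ contains the ray $\{\mathbf x+\lambda\mathbf y\mid\lambda\ge0\}$.

Hence, if $P$ is bounded, $\pi(F)=P'=P$. This includes the case $P=\emptyset$, in which $F$ is empty and the relaxation has a positive optimal value.

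### 4.3. The running time

Step 1 takes time $\mathcal O(L)$. The number $M$ is written in binary as a one followed by $2N$ zeros, so Step 2 takes time $\mathcal O(N)=\mathcal O(L)$. Step 3 takes constant time per variable and equation. Theorem 1 is proved. □

## 5. Reducing a linear program to the LP relaxation

Consider the linear program

$$\min\{\,\langle\mathbf c,\mathbf x\rangle\mid\mathbf x\in P\,\}, \tag{8}$$

where $\mathbf c\in\mathbb Z^n$ and $P$ may be empty or unbounded. Following [5], a reduction may call an oracle that returns the optimal value and an optimal point of an LP relaxation. We use at most two calls.

Let $R=\{\,\mathbf y\ge\mathbf 0\mid\mathbf A\mathbf y=\mathbf 0\,\}$. The identity $\pi(F)=P'$ in §4.2 did not require $P$ to be bounded, and the next lemma shows that only directions in $R$ are lost.

**Lemma 6.** *$P=P'+R$.*

*Proof.* The inclusion $P'+R\subseteq P$ follows from (3). For the other inclusion, take $\mathbf x\in P$ and start with $\mathbf z=\mathbf z(\mathbf x)$. While $\max_i z_i>M$, take $\mathbf w$ from Lemma 4 and replace $\mathbf z$ by $\mathbf z-\lambda\mathbf w$, where $\lambda=\min\{z_i/w_i\mid w_i>0\}$.

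The new $\mathbf z$ is again a non-negative solution of $S$ with $z_0=1$, and it has more zero components. So the process stops, at which point $(z_1,\dots,z_n)\in P'$. Each step subtracted an element of $R$ from $(z_1,\dots,z_n)$, and $R$ is closed under addition. □

*Proof of Theorem 2.* Take any additive system in which $z_1,\dots,z_n$ are not pinned, and encode it as in §4.1. Replace every weight 1 by $\infty$. Then change $g_j(1)$ from 0 to $c_j$ for $j=1,\dots,n$. The objective is now $\sum_{j=1}^nc_j\mu_j(1)$ on the face and $\infty$ on the rest of $\Lambda$. By Lemma 5, one oracle call minimizes $\sum_{j=1}^nc_jz_j$ over the solutions in the unit cube, and returns $\infty$ if there are none.

Make the first call for the extended system of §4.2. If the value is $\infty$, then $P'$ is empty and (8) is infeasible by Lemma 6. Otherwise the returned point $\boldsymbol\mu$ gives a minimizer $\mathbf x^*=\pi(\boldsymbol\mu)$ of $\langle\mathbf c,\mathbf x\rangle$ over $P'$.

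Make the second call for $S$ with the additional pin $z_0=0$. By Lemma 3, this minimizes $\langle\mathbf c,\mathbf y\rangle$ over a subset of $R$ that contains a positive multiple of every element of $R$. If the value is negative, (8) is unbounded. Otherwise $\langle\mathbf c,\mathbf y\rangle\ge0$ on $R$, so $\mathbf x^*$ is optimal for (8) by Lemma 6. The optimal value is then $M$ times the value of the first call.

Both instances are built in time linear in the length of $(\mathbf A,\mathbf b,\mathbf c)$. As in [5], the answer is read off by scaling with a power of two. □

## 6. Consequences

The proof gives a little more than Theorem 1 states. The map $\pi$ is a bijection from $F$ to the polytope $P$, so $F$ has the same dimension and combinatorial type as $P$. This is the kind of representation that De Loera and Onn [1] obtain for transportation polytopes. Moreover, the graph $(V,E)$ is bipartite, and only three different matrices of pairwise weights occur.

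The following table shows what has been removed from the proof of Theorem 1.¹

| Task | Proof in [5] | This proof |
|---|---|---|
| Bounding the coordinates | Basic solutions, Cramer's rule, Hadamard's inequality, and a polytope as the hull of its vertices | The pigeonhole principle |
| Bounding intermediate results | A separate lemma | Covered by the same argument |
| Computing the scale | A product of column maxima, approximated to avoid integer multiplication | Counting the variables |
| Expressing equations | Five gadgets | One gadget, with unary weights for pins |
| Equations with an empty side | Preprocessing | No special case |

The first row is a saving that three-variable equations do not give by themselves, since a determinant bound for them still needs Cramer's rule and the theory of vertices. With Lemma 4, neither theorem depends on any result about determinants, vertices or LP duality.

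¹ The table refers to the text of [5]. Our account of [6, 7] is from memory and was not checked against their texts. The supplementary results of [5] on finite weights and strongly polynomial reductions are not treated here.
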